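\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\unobs}{{\bar{\mathcal O}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf On Stability of a Distributed Observer With
Commutative Coupling:\\ A Short Proof by an Eigenvector Test}
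\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koo, Lee, and Shim characterized exponential stability of a distributed
observer for a linear system over a network that switches among finitely many
directed graphs, assuming that the system matrix commutes with the coupling
matrices. We give a short, self-contained proof of their criterion, and of its
version with a prescribed decay rate, under the same assumptions. One
induction shows that decay rates can be tested on eigenvectors of the system
matrix, where the plant contributes only a scalar factor. No primary
decomposition or factorization of matrix flows is needed. We also derive their
sufficient conditions on observability and connectivity from a single
differential identity.

\textit{Index Terms}---Distributed observer, eigenvector test, exponential
stability, switching networks.
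\end{abstract}

\section{Introduction}

In distributed state estimation, $N$ agents cooperate to reconstruct the state
of a plant
\begin{equation}\label{eq:plant}
 \dot x=Ax\in\bbR^n,\quad y_i=C_ix,\quad i\in\calN\coloneqq\{1,\dots,N\}.
\end{equation}
Agent $i$ sees only $y_i$ and must obtain the rest of the state from its
neighbors. In the observer of Kim, Lee, and Shim \cite{kim}, it does so by
projecting a consensus term onto its own unobservable subspace.

When links appear and disappear, convergence of such observers depends on both
the plant and the network. It has been established for graphs that remain
strongly connected \cite{split}, for sufficiently fast switching \cite{guay},
and for neutrally stable plants over jointly connected undirected graphs
\cite{liuhuang}. Koo, Lee, and Shim \cite{koo} obtained an exact criterion for
the case in which $A$ commutes with the projections: the observer is
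exponentially stable precisely when, on each nondecaying mode of $A$, the
coupling alone contracts faster than the mode grows. The subsequent work
\cite{do} replaces commutativity by a small step size and gives a sufficient
condition for a random discrete-time model. We know of no proof of the exact
criterion other than the original one.

That proof has five ingredients:
(a)~a stability theorem for cascades;
(b)~non-expansiveness of the coupling;
(c)~a factorization of the state transition matrix into commuting flows;
(d)~primary decompositions of the unobservable subspaces and of their
orthogonal complements; and
(e)~forward and backward estimates of $e^{At}$ on each primary component.

In this paper, we observe that (a) can also do the work of (c)--(e). For an
eigenvalue $\zeta$, multiplication by $A-\zeta I$ maps solutions of the
unobservable error dynamics to solutions in a smaller subspace, and it
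annihilates only eigenvectors. By the cascade argument and induction, it is
therefore enough to consider eigenvectors, on which $A$ is a scalar. We prove
(a) and (b) in a few lines each, so no result of \cite{koo} is assumed. The
argument gives the main theorem \cite[Thm.~1]{koo} together with its
prescribed-rate version \cite[Thm.~2]{koo}, whose proof is omitted there. It
also shows that generalized eigenvectors need not be checked in either
criterion.

The tools have a long history. Passing to triangular form and then arguing by
cascades is a standard method for switched systems \cite{lhm},
\cite[Sec.~8]{liberzon}, and testing on eigenvectors is in the spirit of Hautus
\cite{hautus}. Non-expansiveness comes from the study of distributed linear
equation solvers \cite{mou,liuacc,shi}. Our contribution is the shorter route
through these tools.

Sections~\ref{sec:prelim} and~\ref{sec:setup} describe the setting and give the
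cascade estimate. Section~\ref{sec:main} completes the proof of the criterion.
The remainder of Section~\ref{sec:analysis}, which that proof does not use,
recovers the sufficient conditions \cite[Thms.~3--5]{koo}.
Section~\ref{sec:example} works out an example, and
Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $\col$ for vertical stacking, $\diag$ for a block
diagonal matrix, and $\otimes$ for the Kronecker product. The Euclidean norm
and its induced norm are $\|\cdot\|$. For $z=\col(z_1,\dots,z_N)$, we put
$\|z\|_{2,\infty}\coloneqq\max_i\|z_i\|$. Derivatives at switching instants are
taken from the right.

\section{Preliminaries}\label{sec:prelim}

\subsection{Communication Network}

Let $\{\calG_p:p\in\calP\}$ be a finite family of weighted directed graphs on
$\calN$. The weight $a_p^{ij}\ge0$ is positive exactly when $(j,i)$ is an edge
of $\calG_p$, meaning that $i$ hears $j$. The Laplacian $\calL_p$ is given by
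$(\calL_pv)_i=\sum_ja_p^{ij}(v_i-v_j)$. The graph in use at time $t$ is
$\calG_{\sigma(t)}$, where $\sigma:[0,\infty)\to\calP$ is right-continuous and
piecewise constant.

\subsection{Stability Definitions}

Consider a linear system
\begin{equation}\label{eq:ltv}
 \dot z=F(t)z
\end{equation}
with $F$ bounded and piecewise constant. A subspace $\calV$ is
\emph{invariant} if $F(t)\calV\subseteq\calV$ for all $t$.

\begin{definition}
Let $r\in\bbR$. System \eqref{eq:ltv} \emph{has rate $r$} on an invariant
subspace $\calV$ if there is a polynomial $\pi$ such that
\begin{equation}\label{eq:rate}
 \|z(t)\|\le\pi(t-s)e^{-r(t-s)}\|z(s)\|
\end{equation}
whenever $t\ge s\ge0$ and $z(s)\in\calV$. It is \emph{exponentially stable} on
$\calV$ if it has a positive rate there. When $\calV$ is not mentioned, it is
the whole space.\hfill$\square$
\end{definition}

A positive rate is exactly a ``guaranteed decay rate'' in the sense of
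\cite{koo}. Rate $r$ implies every smaller rate. For constant $F$, rate $r$
holds if and only if all eigenvalues of $F$ have real part at most $-r$.

For real vectors $u,v$, we have $\|u+\mathrm iv\|^2=\|u\|^2+\|v\|^2$. A real
system thus has the same rates on a real subspace and on its complexification.
We work over $\bbC$ throughout and use one symbol for both subspaces.

\section{Problem Setup}\label{sec:setup}

\subsection{Distributed Observer Model}

Let $\unobs_i$ be the unobservable subspace of $(C_i,A)$, and let $M_i$ be the
orthogonal projection onto it. Let the columns of a real matrix $T_{io}$ be an
orthonormal basis of $\unobs_i^\perp$, and put
$A_{io}\coloneqq T_{io}^\top AT_{io}$ and $C_{io}\coloneqq C_iT_{io}$. Choose
$L_{io}$ to make $F_i\coloneqq A_{io}-L_{io}C_{io}$ Hurwitz, and set
$L_i\coloneqq T_{io}L_{io}$. With coupling gains $\gamma_i>0$, the observer of
\cite{kim} reads
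\begin{equation*}
 \dot{\hat x}_i=A\hat x_i-L_i(C_i\hat x_i-y_i)
 +\gamma_iM_i\sum_{j}a^{ij}_{\sigma(t)}(\hat x_j-\hat x_i).
\end{equation*}

\subsection{The Objective and Preliminary Observations}

Put $\sfA\coloneqq I_N\otimes A$, $LC\coloneqq\diag(L_1C_1,\dots,L_NC_N)$, and
\[
 K_p\coloneqq\diag(\gamma_1M_1,\dots,\gamma_NM_N)(\calL_p\otimes I_n).
\]
We wish to determine the rates of the \emph{error dynamics}
\begin{equation}\label{eq:error}
 \dot{\tilde x}=(\sfA-LC-K_{\sigma(t)})\tilde x,
\end{equation}
where $\tilde x\coloneqq\col(\hat x_1-x,\dots,\hat x_N-x)$.

Let $T_o\coloneqq\diag(T_{1o},\dots,T_{No})$ and
\[
 \calW\coloneqq\ker T_o^\top=\unobs_1\times\dots\times\unobs_N.
\]
Since $\unobs_i$ is $A$-invariant and lies in $\ker C_i$, we have
$T_{io}^\top(A-L_iC_i)=F_iT_{io}^\top$. Also, $T_{io}^\top M_i=0$. Hence
$\xi\coloneqq T_o^\top\tilde x$ obeys
\begin{equation}\label{eq:local}
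 \dot\xi=\diag(F_1,\dots,F_N)\xi.
\end{equation}
Moreover, $\sfA$ and every $K_p$ map $\calW$ into itself, and $LC$ vanishes on
$\calW$. On this subspace, \eqref{eq:error} therefore coincides with
\begin{equation}\label{eq:reduced}
 \dot{\tilde x}=(\sfA-K_{\sigma(t)})\tilde x.
\end{equation}

We use the familiar cascade estimate (cf.\ \cite{zhou}) in a coordinate-free
form.

\begin{proposition}\label{prop:cascade}
Let $H$ be a constant matrix, and let $\calV$ and
$\calU\coloneqq\calV\cap\ker H$ be invariant under \eqref{eq:ltv}. Suppose that
\eqref{eq:ltv} has rate $r$ on $\calU$ and that, for some polynomial $\pi$,
\begin{equation}\label{eq:output}
 \|Hz(t)\|\le\pi(t-s)e^{-r(t-s)}\|z(s)\|
\end{equation}
whenever $t\ge s\ge0$ and $z(s)\in\calV$. Then \eqref{eq:ltv} has rate $r$ on
$\calV$.\hfill$\square$
\end{proposition}

\textit{Proof:} Enlarge $\pi$ so that \eqref{eq:rate} holds on $\calU$ as well.
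Let $Q$ be the orthogonal projection onto $\calU$, and write a solution in
$\calV$ as $z=u+w$ with $u=Qz$. As $H$ is injective on
$\calV\cap\calU^\perp$, there is a constant $c$ with
$\|w\|\le c\|Hw\|=c\|Hz\|$. Thus \eqref{eq:output} gives the required bound on
$w$. Next, $\dot u=Fu+QFw$, and the input $QFw$ lies in $\calU$. With
$b\coloneqq\sup_t\|F(t)\|$, variation of constants gives, for $h\ge0$,
\begin{multline*}
 \|u(s+h)\|\le\Big(\pi(h)+bc\int_0^h\pi(h-\tau)\pi(\tau)\,d\tau\Big)\\
 \times e^{-rh}\|z(s)\|.
\end{multline*}
The expression in parentheses is a polynomial in $h$.\hfill$\blacksquare$

\subsection{Commutative Coupling Structure}

The structural hypothesis of \cite{koo} is the following.

\begin{assumption}\label{ass}
The matrix $A$ commutes with $M_1,\dots,M_N$.\hfill$\square$
\end{assumption}

Since $\sfA$ always commutes with $\calL_p\otimes I_n$, this gives
$\sfA K_p=K_p\sfA$ for every $p\in\calP$. We use the assumption only through
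this identity.

\section{Stability Analysis}\label{sec:analysis}

\subsection{Necessary and Sufficient Condition for Stability}\label{sec:main}

The key step is an eigenvector test for linear systems that commute with a
fixed matrix.

\begin{proposition}\label{prop:test}
Let $B$ be a constant matrix that commutes with every $F(t)$, and let $\calV$
be invariant under both $B$ and \eqref{eq:ltv}. Then \eqref{eq:ltv} has rate
$r$ on $\calV$ if and only if it has rate $r$ on $\calV\cap\ker(B-\zeta I)$ for
every $\zeta\in\bbC$.\hfill$\square$
\end{proposition}

\textit{Proof:} By commutativity, $\calV\cap\ker(B-\zeta I)$ and
$(B-\zeta I)\calV$ are invariant under $B$ and \eqref{eq:ltv}. Necessity is
clear. For sufficiency, we use induction on $\dim\calV$, the case
$\calV=\{0\}$ being trivial. Take an eigenvalue $\zeta$ of $B$ on $\calV$, and
put $H\coloneqq B-\zeta I$. Then $H\calV$ is a proper subspace of $\calV$, so
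\eqref{eq:ltv} has rate $r$ on it by induction. If $z$ is a solution in
$\calV$, then $Hz$ is a solution in $H\calV$, which gives \eqref{eq:output}.
Rate $r$ on $\calV\cap\ker H$ holds by hypothesis, so
Proposition~\ref{prop:cascade} applies.\hfill$\blacksquare$

The criterion compares \eqref{eq:error} with the \emph{coupling-only system}
$\dot z=-K_{\sigma(t)}z$, that is,
\begin{equation}\label{eq:coupling}
 \dot z_i=\gamma_iM_i\sum_ja^{ij}_{\sigma(t)}(z_j-z_i),\quad i\in\calN.
\end{equation}
The next property is known \cite{liuacc}, \cite[Lemma~6]{shi}.

\begin{proposition}\label{prop:max}
Along solutions of \eqref{eq:coupling} in $\calW$, the norm
$\|z\|_{2,\infty}$ is nonincreasing. In particular, \eqref{eq:coupling} has
rate $0$ on $\calW$.\hfill$\square$
\end{proposition}

\textit{Proof:} On $\calW$, we have $z_i^*M_i=z_i^*$. Therefore
\begin{equation}\label{eq:identity}
 \tfrac{d}{dt}\|z_i\|^2=\gamma_i\sum_ja^{ij}_{\sigma(t)}
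 \big(\|z_j\|^2-\|z_i\|^2-\|z_j-z_i\|^2\big).
\end{equation}
This is nonpositive for every $i$ at which $\|z_i\|$ is largest. Hence the
continuous function $\max_i\|z_i\|^2$ has a nonpositive right derivative at all
times.\hfill$\blacksquare$

To state the criterion, factor the minimal polynomial of $A$ as
$q_1^{\eta_1}\cdots q_D^{\eta_D}$, with the $q_d$ monic, distinct, and
irreducible over $\bbR$. Let $\lambda_d$ be the common real part of the roots
of $q_d$, and put $\calR_d\coloneqq\ker q_d(A)^{\eta_d}$ and
\[
 \calW_d\coloneqq\prod_{i\in\calN}(\unobs_i\cap\calR_d)
 =\calW\cap\ker q_d(\sfA)^{\eta_d}.
\]
The proof also uses the eigenspaces
\[
 \calX_\zeta\coloneqq\calW\cap\ker(\sfA-\zeta I),\quad\zeta\in\bbC.
\]
Each of these subspaces is the intersection of $\calW$ with the kernel of a
polynomial in $\sfA$. Under Assumption~\ref{ass}, each is thus invariant under
$\sfA$ and all $K_p$.

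\begin{theorem}[{\cite[Thm.~1]{koo}}]\label{thm:main}
Under Assumption~\ref{ass}, the error dynamics \eqref{eq:error} is
exponentially stable if and only if \eqref{eq:coupling} has some rate
$r_d>\lambda_d$ on $\calW_d$ for every $d$ with
$\lambda_d\ge0$.\hfill$\square$
\end{theorem}

\begin{theorem}[{\cite[Thm.~2]{koo}}]\label{thm:rate}
Let $r>0$. Under Assumption~\ref{ass}, the error dynamics \eqref{eq:error} has
rate $r$ if and only if both of the following hold:
\begin{enumerate}
 \item Every eigenvalue of every $F_i$ has real part at most $-r$.
 \item System \eqref{eq:coupling} has rate $r+\lambda_d$ on $\calW_d$ for every
 $d$ with $\lambda_d>-r$.\hfill$\square$
\end{enumerate}
\end{theorem}

\textit{Proof of Theorem~\ref{thm:rate}:} If \eqref{eq:error} has rate $r$,
then so does \eqref{eq:local}, as one sees by taking $\tilde x(s)=T_o\xi(s)$.
Hence 1) is necessary, and we assume it. It gives \eqref{eq:output} for
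\eqref{eq:error} with $H=T_o^\top$. Now
\begin{align*}
 &\text{\eqref{eq:error} has rate $r$}\\
 &\iff\text{\eqref{eq:reduced} has rate $r$ on $\calW$}\\
 &\iff\text{\eqref{eq:reduced} has rate $r$ on every $\calX_\zeta$}\\
 &\iff\text{\eqref{eq:coupling} has rate $r+\re\zeta$ on every $\calX_\zeta$}\\
 &\iff\text{\eqref{eq:coupling} has rate $r+\lambda_d$ on every $\calW_d$}.
\end{align*}
The first equivalence is Proposition~\ref{prop:cascade}, and the second is
Proposition~\ref{prop:test} with $B=\sfA$. For the third, $\sfA$ acts on
$\calX_\zeta$ as the scalar $\zeta$, so solutions there with the same value at
time $s$ satisfy $\tilde x(t)=e^{\zeta(t-s)}z(t)$. The fourth is
Proposition~\ref{prop:test} again: the eigenspaces of $\sfA$ in $\calW_d$ are
the $\calX_\zeta$ with $q_d(\zeta)=0$, and every eigenvalue of $\sfA$ is a root
of some $q_d$. Finally, by Proposition~\ref{prop:max}, the last line holds
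automatically for those $d$ with $r+\lambda_d\le0$. What remains is
2).\hfill$\blacksquare$

\textit{Proof of Theorem~\ref{thm:main}:} Exponential stability means having
rate $r$ for all sufficiently small $r>0$. For small $r$, condition 1) holds
because the $F_i$ are Hurwitz, and $\lambda_d>-r$ is equivalent to
$\lambda_d\ge0$. As there are finitely many $d$, condition 2) holds for all
small $r$ exactly when the stated rates $r_d$ exist.\hfill$\blacksquare$

\begin{remark}\label{rem:eig}
The same chain gives a test on smaller subspaces. Under Assumption~\ref{ass},
condition 2) holds if and only if \eqref{eq:coupling} has rate $r+\re\zeta$ on
$\calX_\zeta$ for every eigenvalue $\zeta$ of $A$ with $\re\zeta>-r$. The
scalar substitution in the third equivalence is all that is left of the flow
factorization in \cite{koo}.\hfill$\square$
\end{remark}

\subsection{Stability of the Coupling-Only System}

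To turn the criterion into conditions on the graphs, \cite{koo} appeals to the
convergence analysis of \cite{liuacc} and the high-gain analysis of \cite{kim}.
We obtain both conclusions directly from \eqref{eq:identity}. The definitions
below are those of \cite{koo}.

\begin{definition}
Mode $d$ is \emph{jointly observable} if
$\unobs_1\cap\dots\cap\unobs_N\cap\calR_d=\{0\}$. The plant \eqref{eq:plant} is
\emph{jointly observable} if every mode is, and \emph{jointly detectable} if
every mode with $\lambda_d\ge0$ is.\hfill$\square$
\end{definition}

\begin{definition}
Suppose that a subsequence of the switching instants divides $[0,\infty)$ into
half-open \emph{windows} of length at most $T$, and let $\Delta>0$. The network
is called
\begin{enumerate}
 \item \emph{uniformly jointly strongly connected} if, for some such choice,
 consecutive switching instants are at least $\Delta$ apart and the edges
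 present during each window together form a strongly connected graph;
 \item \emph{uniformly recurrently strongly connected} if, for some such
 choice, each window contains an interval of length $\Delta$ on which the graph
 is constant and strongly connected.\hfill$\square$
\end{enumerate}
\end{definition}

An interval $[s,t]$ contains at least $(t-s)/T-2$ whole windows. By
Proposition~\ref{prop:max}, if $\|z\|_{2,\infty}$ contracts on $\calW_d$ by a
factor $\rho\in(0,1)$ over any $m$ consecutive windows, then
\eqref{eq:coupling} has rate $-\ln\rho/(mT)$ on $\calW_d$. We first obtain such
a contraction by a propagation argument of the kind common in consensus theory
(cf.\ \cite{moreau}).

\begin{proposition}\label{prop:joint}
Under Assumption~\ref{ass}, let mode $d$ be jointly observable and the network
uniformly jointly strongly connected. Then \eqref{eq:coupling} has a positive
rate on $\calW_d$.\hfill$\square$
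\end{proposition}

\textit{Proof:} Let $[s,s')$ consist of $N$ consecutive windows. Suppose that a
solution in $\calW_d$ has $\|z(s)\|_{2,\infty}=\|z(s')\|_{2,\infty}=1$. Choose a
unit vector $u$ among the $z_i(s')$, and put $S(t)\coloneqq\{i:z_i(t)=u\}$. The
functions $\delta_i\coloneqq1-\|z_i\|^2$ are nonnegative on $[s,s']$, and
\eqref{eq:identity} gives
\[
 \dot\delta_i=\gamma_i\sum_ja^{ij}_{\sigma(t)}
 \big(\delta_j-\delta_i+\|z_j-z_i\|^2\big)\ge-c\,\delta_i
\]
for a constant $c$. Let $s<t\le s'$ and $i\in S(t)$. Then $\delta_i(t)=0$, so
the inequality forces $\delta_i=0$ on $[s,t]$. The equality then forces
$z_j(\tau)=z_i(\tau)$ for every edge $(j,i)$ present at a time $\tau\in[s,t)$.
By \eqref{eq:coupling}, $z_i$ is constant on $[s,t]$. Thus $S(\tau)$ contains
$S(t)$ and every agent with an edge into $S(t)$ at time $\tau$.

Going backward from $s'$, the set $S$ therefore gains an agent in each window
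until it equals $\calN$. Hence $S(s)=\calN$ and $u\in\unobs_i\cap\calR_d$ for
all $i$, contradicting joint observability.

It follows that the transition matrix from $s$ to $s'$ has induced
$(2,\infty)$-norm less than $1$ on $\calW_d$. This matrix is a product
$e^{-h_kK_{p_k}}\cdots e^{-h_1K_{p_1}}$ with $k\le NT/\Delta$, so only finitely
many sequences $(p_1,\dots,p_k)$ occur. For each of them, the argument above
applies to all durations $(h_1,\dots,h_k)$ in the compact set $[\Delta,T]^k$.
By continuity, the norms have a common bound $\rho<1$.\hfill$\blacksquare$

For large gains, we weight the agents by a left null vector of the Laplacian,
as is customary for directed graphs (cf.\ \cite{kim}).

\begin{proposition}\label{prop:recurrent}
Under Assumption~\ref{ass}, let mode $d$ be jointly observable and the network
uniformly recurrently strongly connected. For every $r>0$, there is
$\gamma^*>0$ such that \eqref{eq:coupling} has rate $r$ on $\calW_d$ whenever
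$\min_i\gamma_i\ge\gamma^*$.\hfill$\square$
\end{proposition}

\textit{Proof:} If $\calG_p$ is strongly connected, the Perron--Frobenius
theorem gives a vector $\theta$ with positive entries summing to $1$ and with
$\theta^\top\calL_p=0$. The form
\[
 E_p(z)\coloneqq\sum_{i,j}\theta_ia_p^{ij}\|z_j-z_i\|^2
\]
vanishes only when all $z_i$ agree, so joint observability makes it positive
definite on $\calW_d$. Hence $E_p(z)\ge c\|z\|_{2,\infty}^2$ on $\calW_d$ for
all such $p$, with $c>0$ independent of the gains.

Suppose that such a graph is in use on $[s,s+\Delta)$. By \eqref{eq:identity}
and $\theta^\top\calL_p=0$, the function
$V\coloneqq\sum_i\theta_i\|z_i\|^2/\gamma_i$ satisfies $\dot V=-E_p(z)$ there.
Proposition~\ref{prop:max} then yields
\begin{align*}
 c\Delta\|z(s+\Delta)\|_{2,\infty}^2
 &\le\int_s^{s+\Delta}E_p(z(t))\,dt\\
 &\le V(s)\le\|z(s)\|_{2,\infty}^2/\gamma^*.
\end{align*}
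With $\gamma^*\coloneqq e^{2rT}/(c\Delta)$, every window contracts
$\|z\|_{2,\infty}$ by the factor $e^{-rT}$.\hfill$\blacksquare$

\subsection{Sufficient Conditions for Stability}

The remaining theorems of \cite{koo} now follow in the same way as there.

\begin{theorem}[{\cite[Thms.~3--5]{koo}}]
Let Assumption~\ref{ass} hold, and let the plant be jointly detectable.
\begin{enumerate}
 \item If no eigenvalue of $A$ has positive real part and the network is
 uniformly jointly strongly connected, then \eqref{eq:error} is exponentially
 stable for all gains $\gamma_i>0$.
 \item If the network is uniformly recurrently strongly connected, then
 \eqref{eq:error} is exponentially stable whenever $\min_i\gamma_i$ is large
 enough.
 \item Let $r>0$. If the network is uniformly recurrently strongly connected,
 the plant is jointly observable, and all eigenvalues of the $F_i$ have real
 part at most $-r$, then \eqref{eq:error} has rate $r$ whenever
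 $\min_i\gamma_i$ is large enough.
\end{enumerate}
The gain thresholds do not depend on the $L_{io}$.\hfill$\square$
\end{theorem}

\textit{Proof:} For 1), Theorem~\ref{thm:main} tests only modes with
$\lambda_d=0$, and Proposition~\ref{prop:joint} covers them. For 2), apply
Proposition~\ref{prop:recurrent} with rate $\lambda_d+1$ to each mode with
$\lambda_d\ge0$, and use Theorem~\ref{thm:main}. For 3), apply it with rate
$r+\lambda_d$ to each mode with $\lambda_d>-r$, and use
Theorem~\ref{thm:rate}. The thresholds come from \eqref{eq:coupling}, which
does not involve the $L_{io}$.\hfill$\blacksquare$

\section{Illustrative Example}\label{sec:example}

We apply Remark~\ref{rem:eig} to a two-vehicle variant of the platoon in
\cite[Sec.~V]{koo}. Each vehicle is a chain of $k$ integrators, so
$A=I_2\otimes J$, where $J$ is the $k\times k$ upper shift matrix. Vehicle~1
measures its position and vehicle~2 measures the gap:
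\[
 C_1=[\,1\;\;0\,]\otimes e_1^\top,\qquad
 C_2=[\,-1\;\;1\,]\otimes e_1^\top,
\]
where $e_1$ is the first standard basis vector of $\bbR^k$. With
$b_1=\col(0,1)$ and $b_2=\col(1,1)/\sqrt2$, we find
$M_i=b_ib_i^\top\otimes I_k$, so Assumption~\ref{ass} holds. Let
$\gamma_1=\gamma_2=\gamma$, and let the unit-weight edges $(2,1)$ and $(1,2)$
be active alternately, each for a time $h$.

The only eigenvalue of $A$ is $0$. The subspace $\calW_1$ has dimension $2k$,
whereas $\calX_0$ consists of the vectors with $z_i=\alpha_ib_i\otimes e_1$ and
has dimension $2$. On $\calX_0$, the listening agent $i$ obeys
$\dot\alpha_i=\gamma(\alpha_j/\sqrt2-\alpha_i)$ while the other agent $j$ is at
rest. With $\varepsilon\coloneqq e^{-\gamma h}$, one period multiplies
$\col(\alpha_1,\alpha_2)$ by
\[
 \begin{bmatrix}
  \varepsilon&(1-\varepsilon)/\sqrt2\\
  \varepsilon(1-\varepsilon)/\sqrt2&(1+\varepsilon^2)/2
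 \end{bmatrix}.
\]
This matrix is nonnegative, its row sums are less than $1$, and its last
diagonal entry exceeds $1/2$. Its spectral radius $\rho$ thus lies in
$(1/2,1)$.

Consequently, for every $k$, the error dynamics has rate $r>0$ exactly when
condition 1) of Theorem~\ref{thm:rate} holds and $r\le-\ln\rho/(2h)$. The
observer is exponentially stable for every $\gamma>0$, but no choice of gains
achieves the rate $\ln2/(2h)$. A similar saturation was observed numerically
for three vehicles in \cite{koo}.

\section{Conclusion}\label{sec:conclusion}

Under commutative coupling, the cascade estimate that removes the locally
observable errors also removes the generalized eigenvectors of the plant. The
stability criterion of \cite{koo} and its prescribed-rate version then reduce
to multiplication by a scalar exponential. The argument uses commutativity to
make $\sfA-\zeta I$ map solutions to solutions, and it does not address the
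noncommutative case.

\end{document}
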